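# Averaging Resampled Cut Points: The Exact Small-Jump Risk of Bagged CART in Logistic Threshold Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut point in logistic threshold regression can be estimated by averaging the CART split over bootstrap samples, although the bootstrap is inconsistent for this split. We ask whether the average is more accurate than the split itself. We consider a covariate that has one cut point, is independent of the other covariates, and has a mildly regular distribution. Suppose its marginal jump $\delta$ tends to zero, $n\delta^2/\log^2n\to\infty$, and the success probabilities have a limit in $(0,1)$. For every resample size proportional to $n$, we obtain the limit law of the average and an explicit one-dimensional integral for its mean squared error. In the units where the unbagged split has the classical risk $26$, the bootstrap average has risk

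$$\frac{223}{8}-\frac{188}{15\pi}=23.885\ldots,$$

and a finite bootstrap average beats the unbagged split exactly when it uses at least 38 resamples. The ordinary bootstrap is not optimal: with infinitely many resamples, the unique best subsampling fraction lies strictly between $1/2$ and $1$. For nearly noiseless labels the comparison reverses. The main tool is an exact formula for the covariance of the maximizers of two correlated Brownian motions with triangular drift.

## 1 Introduction

Discretizing a continuous feature requires a cut point, and CART (Breiman et al., 1984) is a standard way to learn one. The FILTER procedure of Lin, Zhou, Geng, Xiao and Yin (2022) estimates the cut points of a logistic threshold model one covariate at a time, and then fits a fusion penalized regression. Its theory concerns a single CART split. Its implementation (their Section 4.1.1) computes the split on 100 bootstrap samples and averages the resulting locations. The effect of this averaging is not analyzed there.

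Work on bagging (Breiman, 1996) mostly concerns averaged predictions. Bühlmann and Yu (2002) and Revelas, Boldea and Werker (2024) explain how averaging smooths a stump. Buja and Stuetzle (2006) treat U-statistics and relate the bootstrap to half-sampling, and Su et al. (2026) give a general variance decomposition for subagging. At a jump of the regression function, the split is a least squares change-point estimator. It converges at rate $n$ for a fixed jump (Chan, 1993), and the bootstrap does not estimate its law consistently (Seijo and Sen, 2011; Yu, 2014). For small jumps it has a Brownian limit (Bhattacharya and Brockwell, 1976; Hansen, 2000). In that limit, least squares has risk $26$ (Ibragimov and Has'minskii, 1981), while the Bayes estimator has risk $16\zeta(3)\approx19.23$ (Rubin and Song, 1995). Bayes-type estimators for threshold regression are developed by Yu (2015).

In this paper we determine where the bagged split stands relative to these two constants. The direction is not clear in advance. A single bootstrap split has four times the limiting risk of the original one, and averaging must first recover that loss.

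We make two contributions. First, we derive the limit law of the bagged cut point, with convergence of its risk. This reduces the question to the covariance of the maximizers of two correlated Brownian motions. Second, we compute that covariance for every correlation in $(0,1)$. The key step is an identity that reduces a two-dimensional problem to the law of one real variable. That law follows from a theorem of Franceschi and Raschel (2017) on reflected Brownian motion. To our knowledge, the covariance formula and the resulting risk constants are new.

Section 2 describes the estimator and its asymptotic behavior. Section 3 evaluates the limiting risk, Section 4 reports numerical values, and Section 5 concludes. All proofs are in the supplementary materials after the references.

## 2 Methodology and Theoretical Properties

### 2.1 The marginal threshold model

We observe $n$ i.i.d. copies of $(X_1,\dots,X_p,Y)$, where $Y\in\{0,1\}$ and

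$$\operatorname{logit}\mathbb P(Y=1\mid X_1,\dots,X_p)=\beta_0+\sum_{j=1}^p\beta_j\mathbb I\{X_j\ge t_j^*\}.$$

Fix a covariate $X=X_j$ that is independent of the others, and write $t^*=t_j^*$. Then

$$\mathbb P(Y=1\mid X)=\eta_-\mathbb I\{X<t^*\}+\eta_+\mathbb I\{X\ge t^*\},\qquad \delta=\eta_+-\eta_-. \tag{1}$$

Only (1) is used below. The probabilities $\eta_\pm$ may depend on $n$, whereas $t^*$ and the law of $X$ do not.

Small jumps arise naturally in high dimensions. Suppose that $p_0$ independent covariates are active, each is cut at its median, their common coefficient is a fixed $\beta\ne0$, and $\beta_0=-p_0\beta/2$. As $p_0\to\infty$, the local central limit theorem gives $\eta_\pm\to1/2$ and $\delta^2\sim2/(\pi p_0)$.

### 2.2 The bagged cut point and its properties

The CART split of a sample minimizes the Gini impurity over all divisions by the value of $X$ into two nonempty groups. Ties are broken to the left. The cut is placed midway between the two neighboring values of $X$; if the sample has only one distinct value, we return that value.

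Let $\hat t^{(1)},\hat t^{(2)},\dots$ be the splits of independently drawn resamples of size $m$. Define

$$\bar t_B=\frac1B\sum_{b=1}^B\hat t^{(b)},\qquad \bar t_\infty=\mathbb E(\hat t^{(1)}\mid\text{data}).$$

**Condition 1.** The law of $X$ is continuous and $\mathbb EX^4<\infty$. Near $t^*$ it has a continuous density $f$, with $f(t^*)>0$.

**Condition 2.** $n\delta^2/\log^2n\to\infty$.

**Condition 3.** The resamples are drawn in one of two ways.

- (S) Without replacement, with $m/n\to\alpha\in(0,1]$. Put $\rho=\alpha$ and $q=1-\alpha$.
- (R) With replacement, with $m/n\to\alpha\in(0,\infty)$. Put $\rho=\alpha/(1+\alpha)$ and $q=e^{-\alpha}$.

Condition 1 allows Gaussian covariates. Condition 2 keeps the signal above the noise at the ends of the sample. In the example above it reads $p_0=o(n/\log^2n)$. In Condition 3, $q$ is the limiting probability that a given observation is omitted. The ordinary bootstrap has $\rho=1/2$. The unbagged split is the case (S) with $m=n$.

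**Theorem 1 (Rate).** Under Conditions 1–3,

$$\limsup_{n\to\infty}\ \sup_{1\le B\le\infty}\mathbb E\,|n\delta^2(\bar t_B-t^*)|^3<\infty .$$

For a fixed jump, bagging therefore retains the rate $n$. This is faster than the bound $n^{-1/2+\delta_0}$ that Lin et al. give for a single split.

Let $Z_1,Z_2$ be two-sided standard Brownian motions with correlation $\rho$, and put

$$\tau_i=\operatorname*{argmax}_{u\in\mathbb R}\{Z_i(u)-|u|\},\qquad C(\rho)=\mathbb E\,\tau_1\tau_2,\qquad V(\rho)=\frac{16\,C(\rho)}{\rho^2}. \tag{2}$$

The classical value is $V(1)=26$, that is, $C(1)=13/8$.

**Theorem 2 (Small jumps).** Assume Conditions 1–3 and $\eta_\pm\to\eta_0\in(0,1)$. Put $\sigma^2=\eta_0(1-\eta_0)$ and $r_n=nf(t^*)\delta^2/\sigma^2$. For independent two-sided standard Brownian motions $W,W_1,W_2,\dots$, define

$$U^{(b)}=\operatorname*{argmax}_{u}\Big\{W(u)+\sqrt{1/\rho-1}\,W_b(u)-|u|/2\Big\}.$$

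Then $r_n(\bar t_B-t^*)$ converges in law to $B^{-1}\sum_{b\le B}U^{(b)}$ for fixed finite $B$, and to $\mathbb E(U^{(1)}\mid W)$ for $B=\infty$. In both cases,

$$r_n^2\,\mathbb E(\bar t_B-t^*)^2\longrightarrow V_B(\rho):=V(\rho)+\frac1B\Big\{\frac{26}{\rho^2}-V(\rho)\Big\}. \tag{3}$$

For small jumps, the resampling scheme matters only through $\rho$. At the opposite extreme it matters only through $q$.

**Theorem 3 (Nearly noiseless labels).** Assume Conditions 1 and 3, $\eta_-\to0$ and $\eta_+\to1$. For fixed $1\le B\le\infty$,

$$2n^2f(t^*)^2\,\mathbb E(\bar t_B-t^*)^2\longrightarrow\frac1{1-q^2}+\frac1B\Big\{\frac1{(1-q)^2}-\frac1{1-q^2}\Big\}.$$

The limit is $1$ for the unbagged split, and it exceeds $1$ whenever $q>0$. In this regime the ordinary bootstrap multiplies the risk by at least $1/(1-e^{-2})\approx1.157$.

## 3 Evaluating the Limiting Risk

Fix $\rho\in(0,1)$. Define $h\in(\pi/4,\pi/2)$ by $\rho=-\cos2h$, and put

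$$s=\sin h,\qquad c=\cos h,\qquad \nu=\frac{\pi}{2h}.$$

Let $T(x)=\cos(\nu\arccos x)$, which is analytic on $\mathbb C\setminus(-\infty,-1]$. Set

$$G(y)=\frac1{T(c-y)},\qquad H(y)=G(y)+G(-y),$$

$$Q(y)=H(y)^2\Big[\frac{s^2}{y^2}-\nu^2-\frac12+\nu^2\{3H(y)^2-10G(y)G(-y)\}\Big]+cH(y)\{G'(y)+G'(-y)\}.$$

The zeros of $T$ are the points $\cos h$ and, if $3h<\pi$, $\cos3h$. Hence $G$ is analytic in the strip $|\Re y|<1$, apart from a simple pole at $0$. It is $O(|y|^{-\nu})$ at infinity. We write

$$\int^*F\,dy=\frac1{2\pi i}\int_{y_0-i\infty}^{y_0+i\infty}F(y)\,dy,\qquad 0<y_0<1.$$

**Theorem 4 (Exact covariance).** For every $\rho\in(0,1)$,

$$C(\rho)=\frac98+\rho+\frac{(1-\rho^2)(2\nu^2+1)}6-\frac{\nu^4s^4}2+\nu^2s^4c\int^*\Big\{\frac{H^2}{y^2}-2(H')^2-\frac{s^2}{c^2}\,\frac Q{y^2}\Big\}dy. \tag{4}$$

For the ordinary bootstrap, $\nu=3/2$ and the integral is elementary.

**Corollary 5 (Bootstrap bagging).** We have

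$$V(1/2)=\frac{223}8-\frac{188}{15\pi}=23.8855\ldots$$

Under the assumptions of Theorem 2, the average of $B$ ordinary bootstrap splits has smaller limiting risk than the unbagged split if and only if $B\ge38$.

The second statement follows from (3), because $\{104-V(1/2)\}/\{26-V(1/2)\}=37.88\ldots$. With $B=100$, as in FILTER, the limiting risk is $24.69$, a reduction of 5%. Larger resamples do better.

**Theorem 6 (Optimal resample size).** The function $V$ is continuous and strictly convex on $(0,1]$, and $V(\rho)\to\infty$ as $\rho\downarrow0$. It satisfies $V(\rho)<26$ for all $\rho\in[1/2,1)$. Its unique minimizer $\rho^*$ lies in $(1/2,1)$.

Thus, for small jumps and $B=\infty$, the best subsample contains more than half of the data but not all of it. The best resample with replacement has size $n\rho^*/(1-\rho^*)$, which is larger than the sample itself.

## 4 Numerical Evidence

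Table 1 lists values of the limiting risk. The first and last rows are rounded from exact values. The other rows come from (4), by moving the contour to the branch cut and applying the trapezoidal rule. This quadrature has no certified error bound, and no theorem depends on it. As checks, the right side of (4) vanishes at $\rho=0$ and tends to $13/8$ as $\rho\to1$.

**Table 1.** Limiting risk for small jumps, and efficiency relative to the Bayes constant.

| $\rho$ | $m/n$ under (R) | $V(\rho)$ | $V_{100}(\rho)$ | $16\zeta(3)/V(\rho)$ |
|---|---|---|---|---|
| $1/2$ | 1 | 23.89 | 24.69 | 0.81 |
| $\cos(\pi/4)=0.707$ | 2.4 | 20.20 | 20.52 | 0.95 |
| $\cos(\pi/5)=0.809$ | 4.2 | 19.75 | 19.95 | 0.97 |
| $\cos(\pi/6)=0.866$ | 6.5 | 19.92 | 20.06 | 0.97 |
| $1$ | unbagged | 26 | 26 | 0.74 |

These values indicate that $\rho^*\approx0.8$, and that this choice closes about nine tenths of the gap between least squares and Bayes. One obtains $\rho=0.8$ from 80% subsamples or from bootstrap samples of size $4n$. By Theorem 3, with $B=\infty$, these two schemes multiply the nearly noiseless risk by only $1.042$ and $1.0003$, respectively.

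## 5 Discussion and Conclusion

Averaging bootstrap splits improves a cut point when the marginal jump is small and enough resamples are used. It is harmful when the labels are nearly noiseless. In the small-jump regime, the gain is given exactly by (3) and (4), and it is maximized by resamples larger than the conventional ones.

For a fixed jump with non-vanishing noise we have proved only the rate, and the jump size at which bagging stops helping remains open. Dependent covariates, several cut points per covariate, and finite-sample accuracy are not covered.

# Supplementary Materials

## A Proofs for Section 2

### A.1 Localization

By exchanging the labels if necessary, assume $\delta>0$. The letter $L$ denotes positive constants that do not depend on $n$.

From now on, $X_1<\dots<X_n$ are the sorted observations of $X$. Put $k^*=\#\{i:X_i<t^*\}$ and $\varepsilon_i=Y_i-\mathbb P(Y_i=1\mid X_i)$. Consider one resample, with split $\hat t$, and let $v_i$ be $n/m$ times the multiplicity of observation $i$.

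The weights $v_i$ are exchangeable, are independent of the data, and sum to $n$. Any fixed number of them converge, with all moments, to independent variables with mean $1$, second moment $1/\rho$ and mass $q$ at zero. Given the $X_i$ and the weights, the $\varepsilon_i$ are independent, centered and bounded by $1$.

For $k\ge k^*$ define

$$x_k=\sum_{k^*<i\le k}v_i,\qquad \xi_k=\sum_{k^*<i\le k}v_i\varepsilon_i.$$

For $k<k^*$ put $x_k=\sum_{k<i\le k^*}v_i$ and $\xi_k=-\sum_{k<i\le k^*}v_i\varepsilon_i$.

For binary labels, the Gini impurity of the split after index $k$ is proportional to the weighted residual sum of squares $\mathrm{RSS}_k$. Write $\langle y,z\rangle=\sum_iv_iy_iz_i$. Let $\mathbf e_k$ be the indicator of $\{i>k\}$, centered and normalized in this inner product. Then $\mathrm{RSS}_k$ equals a constant minus $\langle Y,\mathbf e_k\rangle^2$.

Choose $x_0,f_0>0$ such that $f\ge f_0$ on $[t^*-x_0,t^*+x_0]$. Let $\mathcal G$ be the event on which both of the following hold.

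- (a) Each of $[t^*-x_0,t^*)$ and $[t^*,t^*+x_0]$ has total weight at least $nf_0x_0/4$.
- (b) $|\langle\varepsilon,\mathbf e\rangle|\le L\log n$ whenever $\mathbf e$ is some $\mathbf e_k$, or the normalized indicator of an interval of indices with positive weight.

Binomial and hypergeometric tail bounds give (a), and also $\max_iv_i=O(\log n)$, with probability $1-O(n^{-20})$. Conditionally, $\langle\varepsilon,\mathbf e\rangle$ is sub-Gaussian with variance proxy at most $\max_iv_i$. A union bound over $O(n^2)$ vectors shows that $\mathbb P(\mathcal G^c)=O(n^{-20})$ when $L$ is large enough.

**Lemma A1.** There is a deterministic sequence $\gamma_n\to0$ such that the following holds on $\mathcal G$ for large $n$. Every minimizer of $\mathrm{RSS}_k$ satisfies $x_k\le\gamma_nn$. For all $k$ with $x_k\le\gamma_nn$,

$$\mathrm{RSS}_k-\mathrm{RSS}_{k^*}=2\hat\delta\,\{\xi_k+\tfrac12\delta x_k(1+o(1))\}. \tag{A1}$$

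Here $\hat\delta>0$ does not depend on $k$, and the $o(1)$ term has a deterministic bound that is uniform in $k$.

*Proof.* Let $A=\sum_{i\le k^*}v_i$ and $\vartheta=\delta\{A(n-A)/n\}^{1/2}$. By (a) and Condition 2, $\vartheta/\log n\to\infty$. By (b),

$$\langle Y,\mathbf e_k\rangle=\vartheta\langle\mathbf e_{k^*},\mathbf e_k\rangle+O(\log n).$$

The inner product on the right is positive. For $k\ge k^*$,

$$1-\langle\mathbf e_{k^*},\mathbf e_k\rangle^2=\frac{nx_k}{(A+x_k)(n-A)}\ge\frac{x_k}n,$$

and the same lower bound holds for $k<k^*$. Comparing a minimizer with $k^*$ gives $x_k/n=O(\log n/\vartheta)$.

Let $\bar\varepsilon_-$ and $\bar\varepsilon_+$ be the weighted mean errors on the two sides of $t^*$, and put $\hat\delta=\delta+\bar\varepsilon_+-\bar\varepsilon_-$. For $k>k^*$, first reassign the observations $k^*<i\le k$ with the two fitted means held fixed, and then refit the means. This gives

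$$\mathrm{RSS}_k-\mathrm{RSS}_{k^*}=\hat\delta\{2\xi_k+x_k(\delta-\bar\varepsilon_--\bar\varepsilon_+)\}-\frac{\{\xi_k+x_k(\delta-\bar\varepsilon_-)\}^2}{A+x_k}-\frac{(\xi_k-x_k\bar\varepsilon_+)^2}{n-A-x_k}.$$

On $\mathcal G$ we have $\bar\varepsilon_\pm=O(n^{-1/2}\log n)=o(\delta)$ and $\xi_k^2=O(x_k\log^2n)$. The two fractions are therefore $O\{(x_k\log^2n+\delta^2x_k^2)/n\}=o(\delta^2x_k)$. The case $k<k^*$ is symmetric. ∎

### A.2 Proof of Theorem 1

Suppose the cut lies between the consecutive resampled points $X_l<X_r$. Every $k\in[l,r-1]$ is then a minimizer. Put $K=\max(|l-k^*|,|r-1-k^*|)$. By (A1), on $\mathcal G$ every minimizer satisfies

$$\xi_k\le-\delta x_k/4. \tag{A2}$$

Condition on the $X_i$, and let $J\ge1$ be an integer. If (A2) holds for some $k$ with $J\le k-k^*<2J$, then

$$x_{k^*+J}<J/2\qquad\text{or}\qquad\max_{0\le k-k^*<2J}|\xi_k|\ge\delta J/8.$$

The first event has probability at most $e^{-J/L}$. Apply Doob's inequality and the sub-Gaussian moment bound conditionally on the weights, and then use the bounded moments of the weights. This gives $\mathbb E\max|\xi_k|^8\le LJ^4$. The second event thus has probability at most $L(J\delta^2)^{-4}$. Summing over dyadic blocks on both sides of $k^*$ yields

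$$\mathbb P(K\ge J,\ \mathcal G)\le L(J\delta^2)^{-4}. \tag{A3}$$

Let $0<x\le x_0$. Except with probability $2e^{-nx/L}$, each of $[t^*-x,t^*)$ and $[t^*,t^*+x]$ contains at least $nf_0x/2$ observations. If both counts are at least $K+1$, then $|\hat t-t^*|\le x$. Hence

$$\mathbb P(|\hat t-t^*|>x,\ \mathcal G)\le L(n\delta^2x)^{-4}.$$

On $\mathcal G$, property (a) and Lemma A1 also give $|\hat t-t^*|\le x_0$ for large $n$. Integrating the tail bounds the third moment on $\mathcal G$.

Off $\mathcal G$, use $|\hat t-t^*|\le\max_i|X_i-t^*|$ and Hölder's inequality:

$$\mathbb E\big(|\hat t-t^*|^3;\mathcal G^c\big)\le\{n\mathbb E(X-t^*)^4\}^{3/4}\,\mathbb P(\mathcal G^c)^{1/4}=o(n^{-3}).$$

This proves the bound for $B=1$. Jensen's inequality extends it to every $B$. ∎

### A.3 Proof of Theorem 2

Fix a finite $B$, mark the resamples by a superscript $(b)$, and set $k=k^*+\lfloor\sigma^2u/\delta^2\rfloor$. Over a block of indices whose length tends to infinity, the averages of

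$$v_i^{(b)},\qquad (v_i^{(b)})^2,\qquad v_i^{(b)}v_i^{(b')}\quad(b\ne b')$$

converge in probability to $1$, $1/\rho$ and $1$. This follows from exchangeability, the moment convergence noted in A.1, and Chebyshev's inequality. In particular, $\delta^2x_k^{(b)}/\sigma^2\to|u|$, locally uniformly in probability.

Given the $X_i$ and the weights, the vector $(-\delta\xi_k^{(b)}/\sigma^2)_{b\le B}$ has independent centered increments, and its two sides are independent. The sum of the fourth moments of these increments on a compact $u$-interval is $O_p(\delta^2)$. By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), it converges locally uniformly in law to

$$\big(W+\sqrt{1/\rho-1}\,W_b\big)_{b\le B}.$$

By (A1), the criteria $-\delta(\mathrm{RSS}_k-\mathrm{RSS}_{k^*})/(2\hat\delta\sigma^2)$ converge jointly to the processes that define the $U^{(b)}$. These processes have almost surely unique maximizers, and (A3) gives tightness. Apply the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) to the sum of the $B$ criteria, viewed as a function of $B$ variables. It shows that any choice of minimizing indices, rescaled, converges jointly to $(U^{(b)})_{b\le B}$.

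Since $1\ll\delta^{-2}\ll n$, the law of large numbers for counts near $t^*$ gives

$$\delta^2\sup_{|j|\le L/\delta^2}\big|nf(t^*)(X_{k^*+j}-t^*)-j\big|\to0$$

in probability, for every fixed $L$. Thus $\{r_n(\hat t^{(b)}-t^*)\}_{b\le B}$ converges in law to $(U^{(b)})_{b\le B}$. By Theorem 1, second moments converge too.

The processes $\sqrt\rho\,W+\sqrt{1-\rho}\,W_b$ are standard Brownian motions with correlation $\rho$. Brownian scaling shows that $(U^{(1)},U^{(2)})$ has the law of $(4/\rho)(\tau_1,\tau_2)$. Therefore $\mathbb E(U^{(1)})^2=26/\rho^2$ and $\mathbb EU^{(1)}U^{(2)}=V(\rho)$. For every $B\le\infty$, conditional independence of the resamples gives

$$\mathbb E(\bar t_B-t^*)^2=\frac1B\,\mathbb E(\hat t^{(1)}-t^*)^2+\Big(1-\frac1B\Big)\mathbb E(\hat t^{(1)}-t^*)(\hat t^{(2)}-t^*). \tag{A4}$$

This proves (3). Finally, $r_n^2\,\mathbb E(\bar t_B-\bar t_\infty)^2\le L/B$ for all large $n$, and the same bound holds for the limit variables. Letting $B\to\infty$ gives the limit law of $\bar t_\infty$. ∎

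### A.4 Proof of Theorem 3

Now $\delta\to1$, so $K$ is tight by (A3). In any fixed window of indices around $k^*$, all $|\varepsilon_i|$ are less than $\delta/4$ with probability tending to one. In that window, (A2) then forces $x_k=0$. So, with probability tending to one, the cut is the midpoint of the nearest resampled observations on the two sides of $t^*$.

The spacings to the right and left of $t^*$, multiplied by $nf(t^*)$, converge to independent standard exponential variables $E_i$ and $E_i'$. Hence, jointly over the resamples,

$$nf(t^*)(\hat t^{(b)}-t^*)\ \Rightarrow\ \frac12\Big(\sum_{i\le N_b}E_i-\sum_{i\le N_b'}E_i'\Big),$$

where all the $N_b,N_b'$ are independent, with $\mathbb P(N_b\ge i)=\mathbb P(N_b'\ge i)=q^{i-1}$.

Each sum is exponential with mean $1/(1-q)$, so the limit has second moment $1/\{2(1-q)^2\}$. Its conditional mean given the spacings is $\frac12\sum_iq^{i-1}(E_i-E_i')$, whose second moment is $1/\{2(1-q^2)\}$. Theorem 1 and (A4) complete the proof. ∎

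## B Proofs for Section 3

### B.1 From maximizers to maxima

For $|a|<1$, let $M_i(a)=\max_u\{Z_i(u)-|u|+au\}$. Recovering a maximizer by differentiating a tilted maximum is a known device; see Pimentel (2014).

The function $M_i$ is convex and $M_i'(0)=\tau_i$. By convexity, its difference quotients near zero are dominated by $2\{|M_i(-\frac12)|+|M_i(0)|+|M_i(\frac12)|\}$. They therefore converge in $L^2$.

Put $R(a_1,a_2)=\mathbb E\{M_1(a_1)-M_2(a_2)\}^2$. Time reversal gives $R(a_1,a_2)=R(-a_1,-a_2)$. Consequently,

$$R(a,-a)-R(a,a)=\mathbb E\{M_1(a)-M_1(-a)\}\{M_2(a)-M_2(-a)\}=4C(\rho)a^2+o(a^2). \tag{B1}$$

Set $\mu_i=1-a_i$ and $\mu_i'=1+a_i$, and define

$$S_i=\sup_{u\ge0}\{Z_i(u)-\mu_iu\},\qquad S_i'=\sup_{u\ge0}\{Z_i(-u)-\mu_i'u\}.$$

The vectors $S$ and $S'$ are independent, and $M_i(a_i)=\max(S_i,S_i')$. The variables $S_i$ and $S_i'$ are exponential with rates $2\mu_i$ and $2\mu_i'$. Write

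$$D=S_1-S_2,\quad D'=S_1'-S_2',\quad U_i=S_i-S_i',\quad \Delta=D-D'=U_1-U_2,\quad \kappa=1-\rho.$$

The following identity is the key step. Apart from moments and marginal laws, its right side involves only the law of $\Delta$.

**Lemma B1.** With $a_\pm=(a_1\pm a_2)/2$,

$$\begin{aligned}2R(a_1,a_2)={}&\mathbb E\big[(1+a_+)D^2+(1-a_+)D'^2+\kappa(|U_1|+|U_2|-|\Delta|)\big]\\&+a_-\,\mathbb E\big[(D+D')(U_1+U_2)+U_1|U_1|-U_2|U_2|-\Delta|\Delta|\big].\end{aligned} \tag{B2}$$

*Proof.* By time reversal, $S$ has the stationary law of Brownian motion in the quadrant with correlation $\rho$, drift $-\mu$ and orthogonal reflection. Put $\mathcal A=\frac12(\partial_1^2+2\rho\,\partial_1\partial_2+\partial_2^2)$. Itô's formula in stationarity gives

$$\mathbb E(\mathcal A-\mu\cdot\nabla)g(S)=0 \tag{B3}$$

for smooth $g$ whose derivatives grow polynomially and which satisfies $\partial_ig=0$ where the $i$th coordinate is zero. This is the basic adjoint relation of Harrison and Williams (1987). The same holds for $S'$ with $\mu'$.

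For $z\in\mathbb R$ and $x\in\mathbb R^2$, define

$$g_z(x)=\int_0^\infty\big[\{z+(x_1-t)^+-(x_2-t)^+\}^2-z^2\big]dt.$$

This function has a locally Lipschitz gradient and is $C^2$ off the axes. Also, $\partial_ig_z=0$ on $\{x_i\le0\}$. With $d=x_1^+-x_2^+$, differentiation off the axes gives

$$\begin{aligned}(\partial_1+\partial_2)g_z&=(z+d)^2-z^2,\\(\partial_1-\partial_2)g_z&=2(z+d)(x_1^++x_2^+)-d|d|,\\\mathcal Ag_z&=z(\mathbb I_{x_1>0}-\mathbb I_{x_2>0})+2\kappa(x_1\wedge x_2)^++(x_1\vee x_2)\mathbb I_{x_1x_2<0}.\end{aligned}$$

Given $S'$, apply (B3) to $g_{D'}(\,\cdot-S')$. This is justified by mollification: the boundary condition holds in a neighborhood of each face, and $U_1U_2\ne0$ almost surely. Given $S$, apply the relation for $S'$ to $g_D(\,\cdot-S)$. Adding the two results,

$$\mathbb E\big[(\mathcal A-\mu\cdot\nabla)g_{D'}(U)+(\mathcal A-\mu'\cdot\nabla)g_D(-U)\big]=0, \tag{B4}$$

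where derivatives are taken before evaluation at $\pm U$.

Let $\Pi=M_1(a_1)-M_2(a_2)$, so that $\Pi=D'+U_1^+-U_2^+=D+U_1^--U_2^-$. Checking the signs of $U_1,U_2$ in the derivative formulas gives

$$\begin{aligned}(\partial_1+\partial_2)g_{D'}(U)&=\Pi^2-D'^2,\\(\partial_1+\partial_2)g_D(-U)&=\Pi^2-D^2,\\\mathcal Ag_{D'}(U)+\mathcal Ag_D(-U)&=\kappa(|U_1|+|U_2|-|\Delta|),\\(\partial_1-\partial_2)g_{D'}(U)-(\partial_1-\partial_2)g_D(-U)&=(D+D')(U_1+U_2)+U_1|U_1|-U_2|U_2|-\Delta|\Delta|.\end{aligned}$$

Substitute these into (B4), using $\mu=(1-a_+)(1,1)-a_-(1,-1)$ and $\mu'=(1+a_+)(1,1)+a_-(1,-1)$. The result is (B2). ∎

### B.2 The law of the one-sided maxima

We use Theorem 1 and equation (5) of Franceschi and Raschel (2017), written in polar coordinates. Let $\mu_i=r\sin\theta_i$, with $\theta_i>0$ and $\theta_1+\theta_2=2h$. Then $r^2\sin^22h=\mu_1^2+\mu_2^2-2\rho\mu_1\mu_2$. The transform $\varphi(p_1,p_2)=\mathbb E\exp(p_1S_1+p_2S_2)$ satisfies

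$$\{\tfrac12(p_1^2+2\rho p_1p_2+p_2^2)-\mu_1p_1-\mu_2p_2\}\,\varphi+p_1\varphi_1(p_2)+p_2\varphi_2(p_1)=0, \tag{B5}$$

$$\varphi_i(p)=\frac{\nu\sin(2h)\sin(\nu\theta_i)\,p}{\cos(\nu\theta_i)-T(\cos\theta_i-p\sin(2h)/r)}. \tag{B6}$$

These formulas hold for $\Re p_i\le0$. By analytic continuation, they also hold for small positive real parts. We write $[x^k]F$ for the coefficient of $x^k$ in $F$.

*Second moments.* Taking the coefficient of $p_1^2p_2$ in (B5) gives

$$\mu_1\mathbb ES_1S_2=[p^2]\varphi_2+\frac1{4\mu_2}+\frac\rho{2\mu_1}-\frac{\mu_2}{4\mu_1^2}.$$

By (B6), $[p^2]\varphi_2=-\mu_2\sin^2(2h)\,\mathcal S/(6r^2)$, where $\mathcal S=T'''/T'-\frac32(T''/T')^2$ is evaluated at $\cos\theta_2$. The chain rule for this Schwarzian derivative, applied to $T(\cos\theta)=\cos\nu\theta$, gives

$$\mathcal S\sin^2\theta_2=\frac{\nu^2-1}2-\frac32\Big(\frac{\nu^2}{\sin^2\nu\theta_2}-\frac1{\sin^2\theta_2}\Big).$$

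Combining these formulas,

$$\mu_1\mu_2\,\mathbb ES_1S_2=(1-\rho^2)\Big\{\frac{\nu^2}{4\sin^2\nu\theta_2}-\frac{\nu^2-1}{12}\Big\}+\frac\rho2\Big(\frac{\mu_1}{\mu_2}+\frac{\mu_2}{\mu_1}\Big)-\frac14\Big(\frac{\mu_1^2}{\mu_2^2}+\frac{\mu_2^2}{\mu_1^2}\Big).$$

Now take $\mu=(1-a,1+a)$. Its polar coordinates are

$$\theta_1=h-\omega,\qquad\theta_2=h+\omega,\qquad r=\frac1{s\cos\omega},\qquad\tan\omega=\frac{as}c.$$

Using $\nu h=\pi/2$ and $\mathbb ES_i^2=1/(2\mu_i^2)$, we obtain $\mathbb ED^2=d_0+d_2a^2+O(a^4)$, where

$$d_0=2-2\rho-\frac{(1-\rho^2)(2\nu^2+1)}6,\qquad d_2=10-4\rho+d_0-2\nu^4s^4. \tag{B7}$$

*The transform of $D$.* For the same $\mu$, put $\lambda=2s^2c\cos\omega$ and $y=\lambda p+s\sin\omega$. Setting $(p_1,p_2)=(p,-p)$ in (B5) gives

$$(\kappa p+2a)\,\mathbb Ee^{pD}=\varphi_2(p)-\varphi_1(-p)=-\nu\sin(2h)\cos(\nu\omega)\,p\,H_\omega(y), \tag{B8}$$

where

$$H_\omega(y)=\frac1{T(c\cos\omega-y)+\sin\nu\omega}+\frac1{T(c\cos\omega+y)-\sin\nu\omega}.$$

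Note that $H_0=H$, $\kappa=2c^2$, and

$$p(\kappa p+2a)=\kappa\lambda^{-2}(y^2-s^2\sin^2\omega). \tag{B9}$$

### B.3 Proof of Theorem 4

Put $\Lambda=4\nu^2s^4c$. We use the inversion formulas

$$x^+=\int^*e^{px}p^{-2}\,dp,\qquad(x^+)^2=2\int^*e^{px}p^{-3}\,dp.$$

We first integrate along a line with a small fixed positive real part, and take $a$ sufficiently small. The integrands below and their parameter derivatives are then uniformly $O(|y|^{-2})$. This justifies Fubini's theorem and expansion under the integral. After expansion, the line can be moved to any $y_0\in(0,1)$.

*Equal tilts, $(a_1,a_2)=(a,a)$.* By scaling, $(1-a)D$ and $(1+a)D'$ are independent copies of a symmetric variable with variance $d_0$. By (B8) at $\omega=0$, its transform is $-\nu(s/c)H(2s^2cp)$. Hence (B2) becomes

$$2R(a,a)=d_0(2+10a^2)+\kappa\,\mathbb E(|U_1|+|U_2|)-2I_1(a)+O(a^4), \tag{B10}$$

where

$$I_1(a)=\kappa\,\mathbb E\Delta^+=\Lambda\int^*H\Big(\frac y{1-a}\Big)H\Big(\frac y{1+a}\Big)\frac{dy}{y^2}.$$

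Expanding in $a$ and integrating by parts,

$$[a^2]I_1=\Lambda\int^*\Big\{\frac{2HH'}y+HH''-(H')^2\Big\}dy=\Lambda\int^*\Big\{\frac{H^2}{y^2}-2(H')^2\Big\}dy. \tag{B11}$$

*Opposite tilts, $(a_1,a_2)=(a,-a)$.* Now $-D'$ is an independent copy of $D$. The exponential marginals give

$$\mathbb E(D+D')(U_1+U_2)=2a+O(a^3),\qquad\mathbb E(U_1|U_1|-U_2|U_2|)=3a+O(a^3).$$

The quantity $\mathbb E(|U_1|+|U_2|)$ is the same as for equal tilts. Put $I_2(a)=\mathbb E\{\kappa\Delta^++a(\Delta^+)^2\}$. Then (B2) becomes

$$2R(a,-a)=2d_0+(2d_2+5)a^2+\kappa\,\mathbb E(|U_1|+|U_2|)-2I_2(a)+\mathbb E(\kappa\Delta+a\Delta^2)+O(a^4). \tag{B12}$$

The expectation $\mathbb E(\kappa\Delta+a\Delta^2)$ is odd in $a$, so it has no $a^2$ term. By (B8) and (B9),

$$I_2(a)=\int^*\frac{(\kappa p+2a)(\mathbb Ee^{pD})^2}{p^3}\,dp=\Lambda\cos\omega\,\cos^2(\nu\omega)\int^*\frac{H_\omega(y)^2}{y^2-s^2\sin^2\omega}\,dy.$$

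Writing $G_\pm=G(\pm y)$, we have

$$H_\omega=H-\nu\omega(G_+^2-G_-^2)+\omega^2\Big[\frac c2\{G'(y)+G'(-y)\}+\nu^2(G_+^3+G_-^3)\Big]+O(\omega^3).$$

It follows that

$$[\omega^2]H_\omega^2=\nu^2H^2(3H^2-10G_+G_-)+cH\{G'(y)+G'(-y)\}.$$

The trigonometric prefactor contributes $-(\nu^2+\frac12)H^2$, and the denominator contributes $s^2H^2/y^2$. These terms add up to $Q$. Since $\omega=as/c+O(a^3)$,

$$[a^2]I_2=\Lambda\,\frac{s^2}{c^2}\int^*\frac Q{y^2}\,dy. \tag{B13}$$

Subtract (B10) from (B12) and compare with (B1):

$$8C(\rho)=2d_2+5-10d_0+2[a^2]I_1-2[a^2]I_2.$$

Substituting (B7), (B11) and (B13) gives (4). ∎

### B.4 Proof of Corollary 5

At $\rho=1/2$ we have $h=\pi/3$, $\nu=3/2$ and $T(x)=(2x-1)\sqrt{(1+x)/2}$. The terms of (4) outside the integral add up to $455/512$. Put

$$y=\frac{3t}2,\qquad w=1-t^2,\qquad\psi(t)=\frac1{t\sqrt{1-t}},\qquad\chi(t)=\psi(t)+\psi(-t).$$

Then $G(y)=-2\psi(t)/(3\sqrt3)$ and $\chi^2=2t^{-2}(w^{-1}-w^{-1/2})$. Formula (4) becomes

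$$C(1/2)=\frac{455}{512}+\frac1{16}\int^*\Big(\frac{37}4F_1-2F_2-F_3-F_4\Big)dt,$$

where

$$\begin{aligned}F_1&=t^{-2}\chi^2=2t^{-4}(w^{-1}-w^{-1/2}),\\F_2&=(\chi')^2=F_1+t^{-2}\big(2w^{-3}-\tfrac{11}2w^{-2}+\tfrac52w^{-3/2}\big),\\F_3&=t^{-4}\chi^2(1+6w^{-1}+4w^{-1/2})=t^{-6}\big(12w^{-2}-4w^{-3/2}-6w^{-1}-2w^{-1/2}\big),\\F_4&=t^{-2}\chi\,\{\psi'(t)+\psi'(-t)\}=t^{-4}\big(2w^{-2}-w^{-3/2}-3w^{-1}\big).\end{aligned}$$

Let $J(k,\gamma)=\int^*t^{-2k}w^{-\gamma}\,dt$. Integration by parts gives $(2k-1)J(k,\gamma)=2\gamma J(k-1,\gamma+1)$, and $J(0,\gamma)$ is a beta integral for $\gamma>1/2$. Hence, for integers $k\ge1$ and $\gamma>0$,

$$J(k,\gamma)=\frac{\Gamma(\gamma+k-\frac12)}{2\,\Gamma(k+\frac12)\,\Gamma(\gamma)}.$$

The integrals of $F_1,\dots,F_4$ are therefore

$$1-\frac4{3\pi},\qquad-\frac54+\frac{11}{3\pi},\qquad18-\frac{208}{15\pi},\qquad1-\frac8{3\pi}.$$

We conclude that

$$C(1/2)=\frac{455}{512}-\frac1{16}\Big(\frac{29}4+\frac{47}{15\pi}\Big)=\frac{223}{512}-\frac{47}{240\pi}.$$

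Finally, $V(1/2)=64\,C(1/2)$. ∎

### B.5 Proof of Theorem 6

Let $c_k$ be the squared norm of the $k$th Wiener chaos component of $\tau_1$. By symmetry, $c_0=0$. Mehler's formula (Nualart, 2006, Section 1.4) gives $C(\rho)=\sum_{k\ge1}c_k\rho^k$, so

$$V(\rho)=16\sum_{k\ge1}c_k\rho^{k-2},\qquad c_k\ge0,\qquad\sum_kc_k=\frac{13}8. \tag{B14}$$

We first bound $c_1$ from below. For $\lambda>0$, put $\Xi=\int_{\mathbb R}e^{-\lambda|u|}\,dZ_1(u)$, so that $\mathbb E\Xi^2=1/\lambda$. Let $\tau(a)$ be the maximizer in the definition of $M_1(a)$, and put

$$\ell_\lambda(a)=\mathbb E\big(e^{-\lambda\tau(a)};\ \tau(a)>0\big).$$

The Cameron–Martin formula and time reversal give

$$\mathbb E\{M_1(a)\,\Xi\}=\mathbb E\int_0^{\tau(a)}e^{-\lambda|u|}\,du=\frac{\ell_0(a)-\ell_\lambda(a)-\ell_0(-a)+\ell_\lambda(-a)}\lambda.$$

Given $S_1=x$, the time of the maximum on the positive half-line is the hitting time of $x$ by Brownian motion with drift $1-a$ (Williams, 1974). With $z=\{(1-a)^2+2\lambda\}^{1/2}$, it follows that

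$$\ell_\lambda(a)=\int_0^\infty2(1-a)e^{-(1-a+z)x}\big(1-e^{-2(1+a)x}\big)dx=\frac{4(1-a^2)}{(1-a+z)(3+a+z)}.$$

In particular, $\ell_0'(0)=1/2$ and $\ell_{3/2}'(0)=8/75$. Take $\lambda=3/2$ and differentiate at $a=0$, using the $L^2$ convergence in B.1. This gives $\mathbb E\,\tau_1\Xi=118/225$. Since $\Xi$ lies in the first chaos,

$$c_1\ge\frac32\Big(\frac{118}{225}\Big)^2>0.41.$$

By (B14), $V$ is therefore continuous and strictly convex on $(0,1]$, and it diverges at $0$. Corollary 5 gives $V(1/2)<V(1)$. Convexity then shows that $V<26$ on $[1/2,1)$, and the unique minimizer satisfies $\rho^*<1$.

The function $V(\rho)-16c_1/\rho$ is also convex. Its derivative at $1/2$ is at most the slope of its chord over $[1/2,1]$, which gives

$$V'(1/2)\le2\{26-V(1/2)\}-32c_1<0.$$

Hence $\rho^*>1/2$. ∎
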